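# On the BIC with Backward Elimination for Discriminant Analysis in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Wang (2011) proved that the BIC, minimized along a backward elimination path, identifies the relevant variables of a fixed quadratic discriminant model. We show that the same procedure remains consistent when the dimension $p$ is proportional to the sample size $n$. Let $s$ be the number of relevant variables and $\delta$ the smallest information loss from deleting one of them. Suppose that the irrelevant variables form conditionally independent blocks of bounded size. Then $p$ may be any fixed fraction less than one of the smallest class size, provided that $n\delta\gg p^{\alpha}(s+\log n)^3$. Here $\alpha=1/2$ for three or more classes and $\alpha=2/3$ for two. A counterexample shows that the exponent $1/2$ cannot be lowered. For arbitrary covariance matrices, we prove consistency when $n\delta\gg p$ and the signal exceeds the BIC penalty. No eigenvalue bound, irrepresentability condition or marginal signal is required.

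KEY WORDS: Backward Elimination; BIC; Discriminant Analysis; Proportional Dimension; Selection Consistency

## 1. INTRODUCTION

Quadratic discriminant analysis estimates a covariance matrix in every class, so each irrelevant predictor is costly. Raftery and Dean (2006) proposed a BIC (Schwarz, 1978) in which the discarded variables are regressed on the retained ones. Zhang and Wang (2011) combined this criterion with backward elimination and proved selection consistency. Maugis et al. (2011) proved consistency of a refined criterion. Both results keep the model fixed as $n$ grows. Yet backward elimination can be run whenever every class has more than $p$ observations, and it is natural to ask how much of this range is reliable.

Later theory for growing dimension concerns other procedures. The closest is that of Jiang and Liu (2014), who use the same model and likelihood ratio statistic in a forward and backward search with tuned thresholds. Their Theorem 2 allows $p=O(n^a)$ and signals of order $n^{-b}$ when $a+b<1/2$. It assumes bounded eigenvalues and that the relevant variables can be detected one at a time. Larger dimensions are handled by marginal screening. Li and Liu (2019) allow $p>n$ with an extended BIC, under eigenvalue and detectability conditions and with a bounded number of nonvanishing coefficients. The penalized projections of Gaynanova and Wang (2019) and Wang and Wang (2026) also allow $p>n$, under irrepresentability conditions. Fujikoshi and Sakurai (2019) and Oda et al. (2020) treat $p$ proportional to $n$. They assume a common covariance matrix and test each variable once against the full model, so no adaptively chosen sequence of models arises.

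This article analyzes the procedure of Zhang and Wang without changing its penalty or its search. For fixed signal strength and model size, we prove consistency for every $p=o(n)$ with arbitrary covariance matrices. Our main theorem reaches proportional dimension when the irrelevant variables are conditionally block independent. It allows vanishing signals, and its power of $p$ is optimal for three or more classes. To our knowledge, this is the first consistency result for backward elimination in quadratic discriminant analysis in proportional dimension.

The difficulty is adaptivity. A single deletion statistic fluctuates on the scale $\sqrt p$, but a union bound over the models that the algorithm might visit controls it only on the scale $p$. When $p$ is proportional to $n$, this is as large as the signal. We avoid the loss by exploiting a rotational symmetry of the elimination path.

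Section 2 describes the procedure and states the theorems. Section 3 gives two examples. All proofs are in the Appendix.

## 2. THE METHODOLOGY

### 2.1. Model and Notations

We observe independent pairs $(Y_i,X_i)$, $1\le i\le n$, where $Y_i\in\{1,\dots,K\}$ and $X_i\mid Y_i=k\sim N_p(\mu_k,\Sigma_k)$ with $\Sigma_k$ positive definite. The number $K\ge2$ is fixed. Everything else may depend on $n$. A model is a subset $S$ of $F=\{1,\dots,p\}$, and a subscript $(S)$ denotes the corresponding subvector or submatrix. The true model $T$ is the smallest one for which

$$X_{i(T^c)}=\mu+BX_{i(T)}+\varepsilon_i,\qquad \varepsilon_i\sim N(0,\Sigma_\varepsilon)\ \text{independent of }(Y_i,X_{i(T)}).\tag{2.1}$$

Every superset of $T$ has a representation of the same form. We write $s=|T|\ge1$ and $q=p-s$.

We condition on the labels throughout. Let $n_k$ be the size of class $k$ and $w_k=n_k/n$. The index $0$ refers to the pooled population, so $n_0=n$ and $\Sigma_0$ is the covariance matrix of the mixture $\sum_k w_kN(\mu_k,\Sigma_k)$. Sums over $k$ run from $1$ to $K$. We use two conditions.

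**(C1)** There is a constant $\kappa>0$ such that $n_k\ge p+\kappa n$ for all $k$.

**(C2)** Up to a permutation, $\Sigma_\varepsilon$ is block diagonal, with block sizes at most a constant $\beta$.

For labels drawn with fixed probabilities $\pi_k$, (C1) holds with probability tending to one if $\limsup p/n<\min_k\pi_k$. The criterion below is undefined once $p\ge\min_kn_k$. Condition (C2) is not needed in Theorem 1. It places no restriction on $B$, on the correlations within a block, or on the parameters of the relevant variables. The blocks need not be known.

### 2.2. The BIC Criterion

Define

$$D(S)=\log|\Sigma_{0(S)}|-\sum_kw_k\log|\Sigma_{k(S)}|,\qquad \delta_j(S)=D(S)-D(S\setminus\{j\}),$$

with $D(\varnothing)=0$. Let $\hat D$ and $\hat\delta_j$ be their sample versions, computed from covariance matrices with divisors $n_k$. The residual covariance matrix of $X_{(S^c)}$ on $X_{(S)}$ has determinant $|\hat\Sigma_0|/|\hat\Sigma_{0(S)}|$. Hence, up to a term free of $S$, the criterion of Zhang and Wang (2011) is

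$$\mathrm{BIC}(S)=-n\hat D(S)+\nu(S)\log n,\qquad \nu(S)=\tfrac12(K-1)|S|(|S|+3).\tag{2.2}$$

We measure the signal by

$$\delta=\min\Big\{1,\ \min_{j\in T}\delta_j(F)\Big\},\qquad \rho=\min_{A\subsetneq T}\frac{n\{D(T)-D(A)\}}{\{\nu(T)-\nu(A)\}\log n}.$$

The first quantity is the smallest loss from deleting a relevant variable, truncated at one. It is always positive (Appendix A). The second compares the information in $T$ with the penalty paid for it.

### 2.3. The Backward Algorithm

The algorithm starts at $F$. From the current model $S$ it deletes the variable that minimizes $\mathrm{BIC}(S\setminus\{j\})$, or equivalently $\hat\delta_j(S)$. Ties go to the smallest index. It continues to the empty model, and $\hat S$ is the visited model with the smallest BIC.

Our first result holds for arbitrary covariance matrices. It is proved in Appendix B.

**Theorem 1.** *Assume (C1). If $n\delta/p\to\infty$ and $\liminf\rho>1$, then $\mathbb P(\hat S=T)\to1$.*

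In a fixed model, $\delta$ is bounded away from zero and $\rho\to\infty$, so Theorem 1 contains the theorem of Zhang and Wang. The constant $1$ cannot be reduced: if $s=1$ and $\limsup\rho<1$, then $\mathbb P(\hat S=T)\to0$.

Theorem 1 requires $p=o(n)$. The main result, proved in Appendices C and D, removes this restriction. Put

$$\alpha=2/3\ \text{ if }K=2,\qquad \alpha=1/2\ \text{ if }K\ge3.$$

**Theorem 2.** *Assume (C1), (C2) and*

$$\frac{n\delta}{p^{\alpha}(s+\log n)^3}\to\infty.\tag{2.3}$$

*Then, with probability tending to one, $\hat S=T$ and $\hat S$ is the unique minimizer of the BIC over all $2^p$ models.*

For instance, let $p\asymp n$ and $K\ge3$. The theorem covers bounded $s$ with $\delta\gg n^{-1/2}\log^3n$, and it covers fixed $\delta$ with $s=o(n^{1/6})$. The next result, proved in Appendix E, shows that the factor $\sqrt p$ is a real cost of the search.

**Theorem 3.** *Let $K\ge2$, and let $p$ and the class sizes satisfy (C1) and $p\ge\kappa n$. There are models with $s=1$, $\Sigma_\varepsilon=I$ and $n\delta\asymp\sqrt p/\log^5n$ in which $T$ is the unique minimizer of the BIC with probability tending to one, but*

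$$\limsup_{n\to\infty}\mathbb P(\hat S=T)<1.$$

Thus, under (C2), with $K\ge3$, bounded $s$ and $p\asymp n$, the worst-case threshold for $n\delta$ is $\sqrt p$ up to logarithmic factors. For $K=2$ we only locate the exponent between $1/2$ and $2/3$. We do not settle whether (C2) can be removed from Theorem 2. Theorem 3 concerns this algorithm and is not a lower bound for all selection methods.

## 3. TWO EXAMPLES

Block inversion in (2.1) gives, for $j\in T$,

$$\delta_j(F)=\sum_kw_k\log(\theta_{kj}+b_j)-\log(\theta_{0j}+b_j),\tag{3.1}$$

where $\theta_{kj}=(\Sigma_{k(T)}^{-1})_{jj}$ and $b_j=(B^\top\Sigma_\varepsilon^{-1}B)_{jj}$. In particular, adding independent noise variables does not change $\delta$.

**Example 1.** The two simulation designs of Zhang and Wang (2011) have $K=s=2$ and satisfy (C2) with $\beta=2$. Fix their coefficients, take equal class sizes, and append independent normal noise variables. Theorem 2 gives consistency whenever $\limsup p/n<1/2$. At $p=n/2$ the algorithm can no longer be started.

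**Example 2.** Take two classes of equal size. Let two variables have zero means and unit variances, with correlation $r$ in one class and $-r$ in the other. Let all remaining variables be independent noise. Neither relevant variable carries any signal alone, so the detectability conditions of Jiang and Liu (2014) and Li and Liu (2019) fail. Here $\delta=\min\{1,-\log(1-r^2)\}$. Theorem 2 gives consistency when $\limsup p/n<1/2$ and $r^2\gg n^{-1/3}\log^3n$.

## APPENDIX

The letters $c,C$ denote positive constants that may depend on $K$, $\kappa$ and $\beta$. A bound holds *with high probability* if, for every fixed $\gamma$, it holds with probability at least $1-n^{-\gamma}$ for large $n$, with constants that may depend on $\gamma$. Polynomially many such bounds can therefore be imposed at once. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Matrix error terms are in operator norm. We use three standard facts.

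**(G1)** A $d\times m$ standard Gaussian matrix has all its singular values in $[\sqrt d-\sqrt m-x,\ \sqrt d+\sqrt m+x]$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

**(G2)** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It is within $Lx$ of its mean with probability at least $1-2e^{-x^2/2}$ (Boucheron et al., 2013).

**(G3)** If $z$ has independent standard normal or symmetric $\pm1$ entries, then $|z^\top Mz-\operatorname{tr}M|\le C(\|M\|_F\sqrt x+\|M\|x)$ with probability at least $1-2e^{-x}$ (Rudelson and Vershynin, 2013).

A *net argument* refers to the fact that the norm of a symmetric $d\times d$ matrix is at most twice the largest absolute value of its quadratic form on a fixed set of at most $9^d$ unit vectors.

### Appendix A. Two Useful Lemmas

Fix a vector $v\ne0$. For positive definite $A_1,\dots,A_K$, put $A_0=\sum_kw_kA_k$ and

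$$\Phi(A)=\sum_kw_k\log(v^\top A_k^{-1}v)-\log(v^\top A_0^{-1}v).$$

If $A_k$ is the second moment matrix of $(1,X_{(S)})$ in class $k$ and $v$ is the coordinate vector of variable $j$, then $\Phi(A)=\delta_j(S)$. The same holds for the sample versions.

**Lemma 1.** *We have $\Phi\ge0$. If $(1-\eta)A_k\preceq\hat A_k\preceq(1+\eta)A_k$ for all $k$, where $\eta\le1/2$, then*

$$\big|\Phi(\hat A)^{1/2}-\Phi(A)^{1/2}\big|\le2\eta.$$

*Proof.* Let $u_k=A_k^{-1}v/(v^\top A_k^{-1}v)^{1/2}$ for $0\le k\le K$. Then $u_k^\top A_ku_k=1$, and $x_k=u_0^\top A_ku_k$ equals $(v^\top A_0^{-1}v/v^\top A_k^{-1}v)^{1/2}$. Therefore

$$\sum_kw_k(u_0-u_k)^\top A_k(u_0-u_k)=2\sum_kw_k(1-x_k)\le-2\sum_kw_k\log x_k=\Phi(A).\tag{A.1}$$

This proves $\Phi\ge0$. Along $A_k(t)=A_k+t(\hat A_k-A_k)$, with $u_k$ evaluated at $A(t)$,

$$\frac{d\Phi}{dt}=\sum_kw_k(u_0-u_k)^\top(\hat A_k-A_k)(u_0+u_k).$$

We have $\pm(\hat A_k-A_k)\preceq2\eta A_k(t)$ and $\sum_kw_k(u_0+u_k)^\top A_k(t)(u_0+u_k)\le4$. The Cauchy–Schwarz inequality and (A.1) give $|d\Phi/dt|\le4\eta\Phi^{1/2}$. Integrate the derivative of $(\Phi+x)^{1/2}$ over $[0,1]$ and let $x\downarrow0$. ∎

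It follows that $D$ and $\hat D$ are nondecreasing in $S$. By (A.1), $\Phi=0$ forces $u_1=\dots=u_K$. Conversely, if these vectors all equal $u$, then $A_ku=v/(u^\top v)$ for every $k$, including $k=0$, and so $\Phi=0$. Now $u_k$ is the coefficient vector of the standardized residual of variable $j$ in class $k$. Thus $\delta_j(S)=0$ exactly when the law of variable $j$ given the rest of $S$ is the same in all classes.

The minimality of $T$ now gives $\delta>0$. Also $D(S)=D(F)$ for $S\supseteq T$. By monotonicity, for such $S$,

$$\delta_j(S)=0\quad(j\in S\setminus T),\qquad \delta_j(S)\ge\delta\quad(j\in T).\tag{A.2}$$

Let $\eta(S)$ be the smallest $\eta$ for which the sample and population second moment matrices of $(1,X_{(S)})$ satisfy the two-sided inequality in Lemma 1. It is nondecreasing in $S$. Standardizing within each class and applying (G1) gives

$$\mathbb P\Big\{\eta(S)>C\sqrt{(|S|+x)/n}\Big\}\le Ce^{-x},\qquad 0\le x\le n.\tag{A.3}$$

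**Lemma 2.** *Assume (C1). With probability tending to one,*

$$n\{\hat D(S)-\hat D(T)\}\le0.8\{\nu(S)-\nu(T)\}\log n\quad\text{for all }S\supseteq T.\tag{A.4}$$

*If also $n\delta/(s^2\log n)\to\infty$, then $T$ is the unique minimizer of the BIC with probability tending to one.*

*Proof.* Fix $S\supsetneq T$ and add its $m=|S|-s$ extra variables one at a time. Given the preceding variables, the increment of $n\hat D$ on reaching size $l$ is distributed as

$$n\log\frac{R+\sum_kU_k}{n}-\sum_kn_k\log\frac{U_k}{n_k},$$

where $R\sim\chi^2_{(K-1)l}$ and $U_k\sim\chi^2_{n_k-l}$ are independent. This is Cochran's theorem, as used by Jiang and Liu (2014, Section 2.2). The law does not depend on the conditioning, so the increments are independent. Since $\log x\le x-1$, the displayed variable is at most

$$R+\sum_k\{U_k-n_k-n_k\log(U_k/n_k)\}.$$

For $U\sim\chi^2_{d-l}$, a fixed $\lambda\in(0,1/2)$ and $h=\{(1-2\lambda)d-l\}/2>0$,

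$$\mathbb E\,e^{\lambda\{U-d-d\log(U/d)\}}=\Big(\frac d{2e}\Big)^{\lambda d}(1-2\lambda)^{-h}\frac{\Gamma(h)}{\Gamma(h+\lambda d)}.$$

If $h\ge cd$, Stirling's formula shows that the logarithm of this expression is $d\,g(l/d)+O(1)$, where $g(0)=0$ and $g$ has a bounded derivative. It is therefore at most $Cl$. The same bound holds for $\log\mathbb Ee^{\lambda R}$. Moreover,

$$\nu(S)-\nu(T)=(K-1)\sum_{l=s+1}^{s+m}(l+1)\ge\max\{3m,\ m|S|/2\}.$$

By Markov's inequality, (A.4) fails at $S$ with probability at most

$$\exp\big[-(0.8\lambda\log n-C)\{\nu(S)-\nu(T)\}\big].$$

Take $\lambda=0.45$ if $|S|\le\sqrt n$, and $\lambda=\kappa/4$ otherwise. In both cases (C1) gives $h\ge cd$, and the bound is at most $n^{-1.05m}$ for large $n$. There are at most $n^m$ models for each $m$, so (A.4) follows.

For the second claim, (A.4) disposes of the proper supersets of $T$. Let $S\not\supseteq T$. If $|S|\ge20s$, then $\nu(S)-\nu(T)>0.8\{\nu(S\cup T)-\nu(T)\}$. Since $\hat D(S)\le\hat D(S\cup T)$, (A.4) gives $\mathrm{BIC}(S)>\mathrm{BIC}(T)$.

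For $|S|<20s$, (A.3) gives $\eta(S\cup T)\le C\sqrt{s\log n/n}$ simultaneously, with high probability. Choose $j\in T\setminus S$. By Lemma 1 and (A.2),

$$n\{\hat D(S\cup T)-\hat D(S)\}\ge n\hat\delta_j(S\cup T)\ge n\delta/2>\nu(S\cup T)\log n.$$

Hence $\mathrm{BIC}(S)>\mathrm{BIC}(S\cup T)\ge\mathrm{BIC}(T)$. ∎

### Appendix B. Proof of Theorem 1

By (A.3), $\eta(F)<\sqrt\delta/4$ with probability tending to one. On this event, Lemma 1 and (A.2) give $\hat\delta_i(S)<\delta/4<\hat\delta_j(S)$ for all $S\supseteq T$, $i\in S\setminus T$ and $j\in T$. So the path passes through $T$, and every other visited model is a superset or a subset of $T$. The supersets have larger BIC by (A.4).

For $A\subsetneq T$, write $D(T)-D(A)$ as a sum of $t=s-|A|$ increments. Apply Lemma 1 to each increment and use the triangle inequality in $\mathbb R^t$. This gives

$$\Big|\sqrt{n\{\hat D(T)-\hat D(A)\}}-\sqrt{n\{D(T)-D(A)\}}\Big|\le2\eta(T)\sqrt{nt}.$$

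Now $\eta(T)=O_p(\sqrt{s/n})$ and $st\le2\{\nu(T)-\nu(A)\}$. Uniformly in $A$, the right side is therefore $o_p(1)\sqrt{\{\nu(T)-\nu(A)\}\log n}$. Since $\liminf\rho>1$, all proper subsets of $T$ have larger BIC with probability tending to one. ∎

If $s=1$ and $\limsup\rho<1$, the same inequality gives $\mathrm{BIC}(\varnothing)<\mathrm{BIC}(T)$ with probability tending to one. The empty model is always visited, which proves the remark after Theorem 1.

### Appendix C. Three Lemmas on the Elimination Path

Put $\ell=s+\log n$. Throughout this appendix we assume (C1), (C2) and $\ell=o(\sqrt n)$. The minimality of $T$ is not used.

For $\mathcal P\supseteq T$, the *$\mathcal P$-protected path* is the backward path on which variables in $\mathcal P$ may not be deleted. Let $N_m\subseteq T^c$ be the set of irrelevant variables on the $T$-protected path when $m$ of them remain. Protecting a variable that is not chosen changes no decision. Hence:

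$$\text{if }J\subseteq N_m,\text{ the }(T\cup J)\text{-protected path also passes through }T\cup N_m.\tag{C.1}$$

The *cells* of a set $N\subseteq T^c$ are its nonempty intersections with the blocks in (C2). Let $\varepsilon$ be the $n\times q$ matrix of errors in (2.1). Form $Z_N$ from its columns in $N$ by standardizing each cell with the inverse square root of that cell's covariance matrix. For fixed $N$, the matrix $Z_N$ is standard Gaussian and independent of $X_{(T)}$.

Let $V_0\subset\mathbb R^n$ be the column span of the data matrix $(1,X_{(T)})$. For $k\ge1$, let $V_k$ be its column span after the rows outside class $k$ are set to zero. Define

$$W=V_1\oplus\dots\oplus V_K,\qquad \mathcal C=W\cap V_0^\perp,\qquad r=\dim\mathcal C=(K-1)(s+1).$$

Let $\Pi_0$ project onto $V_0^\perp$. For $k\ge1$, let $\Pi_k$ project onto the vectors supported on class $k$ and orthogonal to $V_k$. The rank of $\Pi_k$ is $d_k=n_k-s-1$. For $|N|=m$ and $0\le k\le K$, put

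$$E_k=Z_N^\top\Pi_kZ_N,\qquad M_k=nE_k^{-1},\qquad \Delta_k=\frac{E_k-d_kI}{\sqrt{d_k}},$$

$$\tau_k=\frac{nm}{n_k-m},\qquad Q_k=Z_NM_kZ_N^\top-\tau_kI.$$

We write $P_{\mathcal A}$ for the projection onto a subspace $\mathcal A$, and set $Q[\mathcal A,\mathcal A']=P_{\mathcal A}QP_{\mathcal A'}$ and $Q[\mathcal A]=Q[\mathcal A,\mathcal A]$.

We record some algebra for repeated use. Let $J$ be a union of cells of $N$, and let $N'=N\setminus J$. For $l\ge1$ put

$$U_l=\Pi_lZ_J(Z_J^\top\Pi_lZ_J)^{-1/2},\qquad \Lambda_l=(Z_J^\top\Pi_lZ_J/d_l)^{1/2}.$$

The columns of $U_1,\dots,U_K$ are orthonormal and orthogonal to $W$. For $k,l\ge1$, the Schur complement formula and the definition of $\Delta_l$ give

$$(M_k)_{N'N'}=M':=n\{Z_{N'}^\top(\Pi_k-U_kU_k^\top)Z_{N'}\}^{-1},\qquad (\Delta_l)_{JN'}=\Lambda_lU_l^\top Z_{N'}.\tag{C.2}$$

For any matrices $H,\tilde H$ with columns indexed by $N$,

$$\|HM_k\tilde H^\top-H_{N'}M'\tilde H_{N'}^\top\|\le\|M_k\|\big(\|H_J\|\,\|\tilde H\|+\|H\|\,\|\tilde H_J\|\big).\tag{C.3}$$

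The first lemma collects the bounds that hold for all subsets at once.

**Lemma 3.** *With high probability, the following hold for every nonempty $N\subseteq T^c$, with $m=|N|$.*

*(i) For $0\le k\le K$, we have $cnI\preceq E_k\preceq CnI$ and $\|\Delta_k\|+\|P_WZ_N\|\le C\sqrt{m\ell}$.*

*(ii) For $0\le k\le K$, we have $|\operatorname{tr}M_k-\tau_k|\le C\sqrt{m\ell}$.*

*(iii) For $k,l,l'\ge1$, the matrix $\Gamma=\Delta_lM_k\Delta_{l'}-\tau_k1\{l=l'\}I$ satisfies $\sum_J\|\Gamma_{JJ}\|_F^2\le Cm^2\ell^2$, where the sum is over the cells of $N$.*

*Proof.* Condition on $X_{(T)}$. For $N=T^c$, the bounds on $E_k$ follow from (G1), since $d_k-q\ge\kappa n-1$. They pass to every $N$, because $Z_N$ equals $Z_{T^c}$ times a matrix with orthonormal columns. They also give $\|\Delta_k\|\le C\sqrt n$, which is the required bound on $\Delta_k$ when $m\ell>n$. The rest of (i) follows from (G1) with $x=C\sqrt{m\ell}$ and a union bound over the at most $n^m$ sets of size $m$.

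Fix $N$, and consider the set of values of $Z_N$ that satisfy (i). On this set, in Frobenius norms, $E_k$ is $C\sqrt n$-Lipschitz and $\Delta_k$ is $C$-Lipschitz. By the identity $E^{-1}-\tilde E^{-1}=E^{-1}(\tilde E-E)\tilde E^{-1}$, the map $M_k$ is $Cn^{-1/2}$-Lipschitz. Thus $\operatorname{tr}M_k$ is $C$-Lipschitz. Since $\|\Delta_l\|\le C\min\{\sqrt{m\ell},\sqrt n\}$, the map $\Gamma$ is $C\sqrt{m\ell}$-Lipschitz. By Kirszbraun's theorem, these last two maps extend to all values of $Z_N$ with the same Lipschitz constants. It remains to locate the centers of the extensions.

Each diagonal entry of $M_k$ is distributed as $n/\chi^2_{n_k-s-m}$. Hence $\mathbb E|\operatorname{tr}M_k-\tau_k|\le Cm/\sqrt n\le C\sqrt m$. The extended trace is therefore within $C\sqrt m$ of $\tau_k$ with probability at least $1/2$. By (G2), its mean is also within $C\sqrt m$ of $\tau_k$. Then (G2) with $x=C\sqrt{m\ell}$ and a union bound prove (ii).

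Now let $J$ be one cell. Given $Z_J$, the matrices $U_l^\top Z_{N'}$ are standard Gaussian, independent of one another and of $M'$. We also have, uniformly in $N$ and $J$,

$$\|M'\|=O_p(1),\quad \operatorname{tr}M'=\tau_k+O_p(\sqrt m),\quad (\Delta_l)_{JJ}=O_p(1),\quad \Lambda_l=I+O_p(n^{-1/2}).$$

Thus (G3), (C.2) and (C.3) give $\Gamma_{JJ}=O_p(\sqrt{m\ell})$. By the variance bound in (G2), each within-cell entry of the extended $\Gamma$ has second moment at most $Cm\ell$. There are at most $\beta m$ such entries. Their Euclidean norm therefore has mean at most $Cm\sqrt\ell$, and it is $C\sqrt{m\ell}$-Lipschitz. Applying (G2) with $x=C\sqrt{m\ell}$ and a union bound proves (iii). ∎

Lemma 3 bounds $Q_k[V_k]$ only by $Cm\ell$. The next lemma improves this along the path and is the core of the argument. Define

$$y_m=\ell^2\min\Big\{m,\ \sqrt m\,(p/m)^{1/(K-1)}\Big\},\qquad\text{so that}\quad \ell^2\sqrt m\le y_m\le\ell^2p^\alpha.$$

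**Lemma 4.** *With high probability, for all $1\le m\le q$ and $0\le k\le K$, the matrix $Q_k$ formed from $N=N_m$ satisfies $\|Q_k[V_k]\|\le Cy_m$.*

*Proof.* It suffices to treat fixed $m$ and $k$. The idea is that protecting a few more variables makes a certain eigenvector uniformly distributed. A large value of $Q_k$ would force this eigenvector into a small set for many choices of the protected variables at once.

*Step 1 (Reduction to $\mathcal C$).* Adding vectors of $V_0$ to the columns in $T^c$ does not change $\hat D(S)$ for $S\supseteq T$. So $N$, $M_k$ and $\tilde Z=P_{\mathcal C}Z_N$ are functions of $(X_{(T)},\Pi_0\varepsilon)$. Given this pair, the coordinates of $P_{V_0}Z_N$ in an orthonormal basis of $V_0$ form an $(s+1)\times m$ standard Gaussian matrix $\zeta$.

By Lemma 3, (G3) and a net argument, $\|Q_k[V_0]\|\le C(\sqrt{m\ell}+\ell)$ with high probability. This settles $k=0$. The matrix $M_k\tilde Z^\top$ has rank at most $r$ and norm at most $C\sqrt{m\ell}$. Hence (G1) gives

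$$\|Q_k[V_0,\mathcal C]\|=\|\zeta M_k\tilde Z^\top\|\le C\ell\sqrt m.$$

For $k\ge1$ we have $V_k\subseteq V_0\oplus\mathcal C$, so it remains to bound $Q_k[\mathcal C]$.

Lemma 3(i) gives $\|Q_k[\mathcal C]\|\le Cm\ell$. This covers the first term in the minimum defining $y_m$. It also covers all $m\le2\beta t$, where $t=\lceil\ell\rceil$. Assume from now on that $m>2\beta t$, and put

$$x=C_1\ell^2\sqrt m,\qquad y=C_2\,x\,(p/m)^{1/(K-1)}.$$

The constants $C_1$ and $C_2\ge8$ are chosen below. We show that $\|Q_k[\mathcal C]\|<y$ with high probability.

*Step 2 (A symmetry).* Fix a nonrandom set $J$ that is the union of nonempty subsets of $t$ distinct blocks. Let $\mathcal U$ be the span of the columns of $U_1,\dots,U_K$, and put

$$\mathcal C_J=\{u\in\mathcal C\oplus\mathcal U:Z_J^\top u=0\},\qquad \mathcal D_J=\mathcal C_J\cap\mathcal U.$$

These spaces depend only on $X_{(T\cup J)}$. Since $Z_J^\top$ maps $\mathcal U$ onto $\mathbb R^{|J|}$, we have $\dim\mathcal D_J=d:=(K-1)|J|$ and $\dim\mathcal C_J=d+r$.

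Let $T\cup J\cup N'$, with $N'$ disjoint from $T\cup J$, be the model of size $s+m$ on the $(T\cup J)$-protected path. Define $M'$ by the formula in (C.2), and put $Q'=Z_{N'}M'Z_{N'}^\top-\tau_kI$. Consider the event

$$\mathcal B_J=\big\{\|Q'[\mathcal C_J]\|\ge y/4,\ \ \|Q'[\mathcal D_J,\mathcal C_J]\|\le x\big\}.$$

Condition on $X_{(T\cup J)}$. Let $O$ be an orthogonal transformation of $\mathbb R^n$ that is the identity on $\mathcal C_J^\perp$, and apply it to all data columns outside $T\cup J$. The columns of $(1,X_{(T\cup J)})$ are orthogonal to $\mathcal C_J$, so $O$ fixes them. This has three consequences.

First, the conditional law of the data is preserved. Indeed, the transformed columns have conditional means in the span of $(1,X_{(T\cup J)})$, and their errors have independent, identically distributed Gaussian rows.

Second, for every $S\supseteq T\cup J$, the pooled Gram matrix of $(1,X_{(S)})$ is preserved.

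Third, the Gram determinant of $(1,X_{(S)})$ in each class $l$ is preserved. It equals the class-$l$ Gram determinant of $(1,X_{(T\cup J)})$ times the Gram determinant of the other columns after projection by $\Pi_l-U_lU_l^\top$. That projection annihilates $\mathcal C\oplus\mathcal U$, so it is unchanged when multiplied by $O$.

Thus $\hat D(S)$ is unchanged for all $S\supseteq T\cup J$. So are the protected path, $N'$ and $M'$, while $Q'$ becomes $OQ'O^\top$.

Now take $O$ Haar distributed on $\mathcal C_J$. It sends a unit eigenvector of $Q'[\mathcal C_J]$ with eigenvalue of largest modulus to a uniformly distributed unit vector $v\in\mathcal C_J$. If the transformed data lie in $\mathcal B_J$, the eigenvector equation forces $\|P_{\mathcal D_J}v\|\le4x/y$. The variable $\|P_{\mathcal D_J}v\|^2$ has the $\mathrm{Beta}(d/2,r/2)$ law, and $2\le r\le d$. Hence, for $0<a\le1$,

$$\mathbb P(\|P_{\mathcal D_J}v\|\le a)\le\frac{\Gamma\{(d+r)/2\}}{\Gamma(d/2+1)\Gamma(r/2)}\,a^d\le2^{(d+r)/2}a^d\le(2a)^d.$$

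Since $d\ge(K-1)t$ and $y\ge8x$, we conclude that

$$\mathbb P(\mathcal B_J)\le(8x/y)^{(K-1)t}.\tag{C.4}$$

*Step 3 (A large value triggers many events $\mathcal B_J$).* This step is deterministic. Suppose that the bounds of Lemma 3 hold and that $\|Q_k[\mathcal C]\|\ge y$. Let $J$ range over the unions of $t$ cells of $N=N_m$. By (C.1), the set $N'$ of Step 2 is $N\setminus J$.

There are at least $m/\beta$ cells. A given cell belongs to a fraction at most $\beta t/m$ of these unions, and two given cells to a fraction at most $(\beta t/m)^2$. Lemma 3(i) gives

$$\|\Delta_lM_k\Delta_{l'}\|_F^2\le Cm^3\ell^2,\qquad \|\Delta_lM_k\tilde Z^\top\|_F^2\le Crm^2\ell^2.$$

We use Lemma 3(iii) for the within-cell entries of $\Gamma$ and the first of these bounds for its other entries. The average over $J$ of $\|\Gamma_{JJ}\|_F^2+\|(\Delta_l)_{JN}M_k\tilde Z^\top\|_F^2$ is then at most

$$C\Big\{\frac tm\,m^2\ell^2+\frac{t^2}{m^2}\,m^3\ell^2+\frac tm\,rm^2\ell^2\Big\}\le Cm\ell^4.$$

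So, for at least half of the sets $J$, both norms are at most $C\ell^2\sqrt m$ for all $l,l'$. Fix such a set.

Lemma 3(i), applied to $J$, gives $\|(\Delta_l)_{JJ}\|+\|P_{\mathcal C}Z_J\|\le C\ell$ and $\Lambda_l=I+O(\ell/\sqrt n)$. By (C.2), (C.3) and $\tau_k\le Cm$,

$$\begin{aligned}
\Lambda_lU_l^\top Q'U_{l'}\Lambda_{l'}&=\Gamma_{JJ}+O(\ell^{3/2}\sqrt m),\\
\Lambda_lU_l^\top Q'P_{\mathcal C}&=(\Delta_l)_{JN}M_k\tilde Z^\top+O(\ell^{3/2}\sqrt m),\\
Q'[\mathcal C]&=Q_k[\mathcal C]+O(\ell^{3/2}\sqrt m).
\end{aligned}$$

We can therefore choose $C_1$, independently of $C_2$, so that

$$\|Q'[\mathcal U,\mathcal C\oplus\mathcal U]\|\le x,\qquad \|Q'[\mathcal C]\|\ge y-x.$$

The first inequality gives the second requirement of $\mathcal B_J$.

For the other requirement, take a unit vector $u\in\mathcal C$ with $|u^\top Q'u|\ge y-x$. Put $u'=-U_1(Z_J^\top\Pi_1Z_J)^{-1/2}Z_J^\top u$. Then $u'\in\mathcal U$, $u+u'\in\mathcal C_J$ and $\|u'\|\le C\ell/\sqrt n\le1$. Consequently

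$$|(u+u')^\top Q'(u+u')|\ge y-4x\ge y/2,\qquad \|u+u'\|^2\le2.$$

Hence $\|Q'[\mathcal C_J]\|\ge y/4$, and $\mathcal B_J$ occurs.

*Step 4 (Counting).* Under the hypotheses of Step 3, at least $\frac12\{m/(\beta t)\}^t$ of the events $\mathcal B_J$ occur. The total number of sets $J$ in Step 2 is at most $(2^\beta p)^t/t!\le(e2^\beta p/t)^t$. By Markov's inequality and (C.4), the hypotheses of Step 3 hold with probability at most

$$2\Big\{e\beta2^\beta\,\frac pm\Big(\frac{8x}{y}\Big)^{K-1}\Big\}^t=2\big\{e\beta2^\beta(8/C_2)^{K-1}\big\}^t.$$

Since $t\ge\log n$, a large enough $C_2$ makes this smaller than any prescribed power of $1/n$. ∎

We next convert Lemma 4 into a statement about inverse moment matrices. For a nonrandom set of variables, related estimates are known as isotropic laws (Bloemendal et al., 2014). Here the set is chosen by the algorithm.

For $0\le k\le K$, let $A_k$ be the population second moment matrix of $(1,X_{(T)})$. Given $N$, let $z$ be the vector of standardized errors that forms a row of $Z_N$. Let $\xi_k$ consist of $A_k^{-1/2}(1,X_{(T)}^\top)^\top$ followed by $z$. Its second moment matrix in population $k$ is $I$. Let $G_k$ be the corresponding sample matrix, and put

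$$\Theta_k=(1-m/n_k)G_k^{-1}.$$

We regard the first $s+1$ coordinates as one more cell, called the *initial cell*.

**Lemma 5.** *For each $N$, let $\mathcal L(N)\subseteq\mathbb R^{s+1+|N|}$ be a nonrandom subspace of dimension at most $s+3$. With high probability, for all $1\le m\le q$ and $0\le k\le K$, with $N=N_m$ and $\mathcal L=\mathcal L(N_m)$,*

$$\|(G_k-I)[\mathcal L]\|\le C\ell^{3/2}/\sqrt n,\qquad \|(\Theta_k+G_k-2I)[\mathcal L]\|\le C\ell y_m/n.$$

*The constants do not depend on the subspaces.*

*Proof.* Let $J$ be a union of at most two cells of $N$. Let $\bar J$ consist of $J$ and the initial cell, and write $\bar G=(G_k)_{\bar J\bar J}$. There are at most $Cp^2$ possible sets $J$. By (A.3), $\|\bar G-I\|\le C\sqrt{\ell/n}$ for all of them, with high probability.

Model (2.1) and condition (C2) remain valid with $T\cup J$ in place of $T$. We may therefore impose Lemma 4 for all these enlarged sets at once. By (C.1), $N'=N\setminus J$ is a set of survivors on the $(T\cup J)$-protected path. It meets none of the blocks that meet $J$, so its matrix $Z_{N'}$ is the same for the enlarged set as for $T$.

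Let $M'$ be the matrix $M_k$ formed from the enlarged set and $N'$. Block inversion gives

$$(G_k^{-1})_{\bar J\bar J}=\bar G^{-1/2}\big(I+n^{-1}U^\top Z_{N'}M'Z_{N'}^\top U\big)\bar G^{-1/2},$$

where the columns of $U$ form an orthonormal basis of the enlarged space $V_k$. Since $|J|\le2\beta$, Lemma 4 shows that the middle factor is $(1-m/n_k)^{-1}I+O(y_m/n)$. This is also true when $N'$ is empty. Hence

$$(\Theta_k)_{\bar J\bar J}=\bar G^{-1}+O(y_m/n)=2I-\bar G+O(y_m/n).$$

Let $R$ denote either $G_k-I$ or $\Theta_k+G_k-2I$. We have shown that every block $R_{JJ'}$ indexed by two cells has norm at most $b$, where $b=C\sqrt{\ell/n}$ in the first case and $b=Cy_m/n$ in the second.

Now multiply the columns of $\varepsilon$ by independent random signs, one sign for each block. This preserves the law of the data. It also preserves $\hat D(S)$ for all $S\supseteq T$, and hence $N_m$. It multiplies $R_{JJ'}$ by the signs of $J$ and $J'$. The initial cell may be given a random sign too, since reversing all signs has no effect.

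Condition on the data before the signs are applied, and fix a unit vector $v\in\mathcal L$. The matrix with entries $v_J^\top R_{JJ'}v_{J'}$ has Frobenius norm at most $b$ and trace at most $b$ in absolute value. By (G3), the signed value of $|v^\top Rv|$ is at most $C\gamma\ell b$ with probability at least $1-2e^{-\gamma\ell}$, for every $\gamma\ge1$. Since $\ell=s+\log n$, a net argument in $\mathcal L$ with large $\gamma$ completes the proof. ∎

### Appendix D. Proof of Theorem 2

Since $\delta\le1$, (2.3) implies $p^\alpha\ell^3=o(n)$, so Appendix C applies. Let $S=T\cup N$ with $N=N_m$, and let $j\in S$.

We have $\xi_k=L_k(1,X_{(S)}^\top)^\top$ for invertible matrices $L_k$ determined by $N$, and their last $m$ rows do not depend on $k$. Let $v_k$ be the column of $L_k$ that corresponds to variable $j$. Then

$$\hat\delta_j(S)=\sum_kw_k\log(v_k^\top G_k^{-1}v_k)-\log(v_0^\top G_0^{-1}v_0).\tag{D.1}$$

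The population value $\delta_j(S)$ is the same expression with every $G_k$ replaced by $I$.

The last $m$ coordinates of $v_k$ form a vector $u$ that is common to all $k$. Let $\mathcal L$ be spanned by the coordinates of the initial cell and by $(0,u)$. It contains every $v_k$ and is determined by $N$ and $j$. We impose Lemma 5 for all $j$ at once.

Let $\delta^\circ$ be the right side of (D.1) with $G_k^{-1}$ replaced by the inverse of $G_k[\mathcal L]$ on $\mathcal L$. Consider the reduced vector $(1,X_{(T)},u^\top z)$, with the last coordinate omitted if $u=0$. The quantities $\delta^\circ$ and $\delta_j(S)$ are the values of one functional $\Phi$ at the sample and population second moment matrices of this vector. Lemma 1 and the first bound of Lemma 5 therefore give

$$\big|\sqrt{n\delta^\circ}-\sqrt{n\delta_j(S)}\big|\le C\ell^{3/2}.$$

As operators on $\mathcal L$, the two bounds of Lemma 5 give

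$$\Theta_k[\mathcal L]=2I-G_k[\mathcal L]+O(\ell y_m/n)=G_k[\mathcal L]^{-1}+O(\ell y_m/n).$$

Here $\ell^3\le\ell y_m\le p^\alpha\ell^3=o(n)$. Substituting in (D.1), we obtain

$$n\hat\delta_j(S)=a_m+\Big\{\sqrt{n\delta_j(S)}+O(\ell^{3/2})\Big\}^2+O(p^\alpha\ell^3),\tag{D.2}$$

where

$$a_m=n\log(1-m/n)-\sum_kn_k\log(1-m/n_k).$$

With high probability, (D.2) holds uniformly over $m$ and $j\in T\cup N_m$.

The term $a_m$ does not depend on $j$. By (A.2) and (2.3), every irrelevant variable has $n\hat\delta_j(S)\le a_m+o(n\delta)$. Every relevant variable has $n\hat\delta_j(S)\ge a_m+\{1-o(1)\}n\delta$. By induction on the steps, the unrestricted algorithm follows the $T$-protected path until it reaches $T$.

Finally, (2.3) implies $n\delta/(s^2\log n)\to\infty$. By Lemma 2, $T$ is the unique minimizer of the BIC with probability tending to one. As $T$ is visited, $\hat S=T$. ∎

### Appendix E. Proof of Theorem 3

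*Step 1 (The models).* Let $T=\{1\}$, and let variable 1 be $N(k,1)$ in class $k$. In (2.1) take $\mu=0$, $\Sigma_\varepsilon=I$ and

$$B=R(e_i+\phi\sigma),\qquad \phi=\ell^{-4},\qquad R^2=\sqrt n\,\ell^5.$$

Here $i\in T^c$, $e_i$ is its coordinate vector, $\sigma_i=0$, and the other entries of $\sigma$ are $\pm q^{-1/2}$. In (3.1) we have $\theta_{k1}=1$ for $k\ge1$ and $0<\theta_{01}\le1-c$. Thus $\delta\asymp R^{-2}$, so $n\delta\asymp\sqrt p/\log^5n$. The claim about the minimizer of the BIC follows from Lemma 2.

Draw $i$ and the signs of $\sigma$ uniformly, independently of $(X_{(T)},\varepsilon)$. It suffices to show that the algorithm then fails with probability bounded away from zero, because for each $n$ some fixed choice of $(i,\sigma)$ does at least as badly. The $T$-protected path depends only on $(X_{(T)},\varepsilon)$ and not on $B$.

*Step 2 (A uniform lower bound).* For $N\subseteq T^c$ and $i\in N$, form $Z$ and $E_k$ from the set $N\setminus\{i\}$. Let $\varepsilon^{(i)}$ be the column of $\varepsilon$ for variable $i$. Put

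$$\hat b_k=E_k^{-1}Z^\top\Pi_k\varepsilon^{(i)},\qquad g=\sum_kn_k\hat b_k-n\hat b_0=H\varepsilon^{(i)},$$

where the matrix $H$ is independent of $\varepsilon^{(i)}$. We claim that, for a small constant $c_1>0$, with probability tending to one,

$$\|g\|\ge cn\quad\text{for all }N\text{ with }|N|\ge(1-c_1)q\text{ and all }i\in N.\tag{E.1}$$

Lemma 3(i) gives $\|H\|\le C\sqrt n$. For $k\ge1$ we have $H\Pi_k=(n_kE_k^{-1}-nE_0^{-1})Z^\top\Pi_k$. The eigenvalue bounds of Lemma 3(i) then give

$$\|H\|_F^2\ge\|H\Pi_1\|_F^2+\|H\Pi_2\|_F^2\ge cn\|n_1E_1^{-1}-n_2E_2^{-1}\|_F^2\ge cn\|E_1/n_1-E_2/n_2\|_F^2.$$

Consider $E_1/n_1-E_2/n_2$ for the whole set $T^c$, and split $T^c$ into two halves. Given $X_{(T)}$ and the first half, the columns of the off-diagonal block are independent centered Gaussian vectors. With probability tending to one, their covariance matrix is at least $(c/n)I$. Since $q\asymp n$, the squared Frobenius norm of the whole matrix is at least $cn$ with probability tending to one.

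Its operator norm is bounded, so deleting at most $c_1q+1$ rows and columns lowers the squared Frobenius norm by at most $C(c_1q+1)$. Hence $\|H\|_F\ge cn$ for all pairs $(N,i)$ in (E.1), with $c$ independent of $c_1$ once $c_1$ is small.

Given any $H$ with these two norm bounds, (G2) shows that $\|g\|\ge cn$ except with probability $2e^{-cn}$. The number of pairs $(N,i)$ is at most $q\exp\{c_1\log(e/c_1)q\}$. Taking $c_1$ small proves (E.1).

*Step 3 (The wrong deletion).* Let $m$ be the stage at which the protected path deletes the randomly drawn variable $i$. Put $N=N_m$ and $S=T\cup N$. The stage $m$ is uniform on $\{1,\dots,q\}$, so $m\ge(1-c_1)q$ with probability at least $c_1$.

Given $(X_{(T)},\varepsilon,i)$, the vector $g$ is fixed and the signs remain independent. We pad $g$ and $\hat b_k$ with zeros when taking inner products with $\sigma$. By symmetry and the Paley–Zygmund inequality, $g^\top\sigma\ge\|g\|/(2\sqrt q)$ with conditional probability at least $3/32$. Together with (E.1), this shows that the event

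$$m\ge(1-c_1)q,\qquad g^\top\sigma\ge c\sqrt n\tag{E.2}$$

has probability bounded away from zero.

Given $(i,\sigma)$, apply Lemma 5 to the span of the initial cell, $e_i$ and $\sigma_N$. When $m\ge(1-c_1)q$ we have $y_m\le C\ell^2\sqrt n$. So, with high probability,

$$\|(\Theta_k-I)[\mathcal L]\|\le\omega:=C\ell^3/\sqrt n$$

at all such stages.

In (D.1), the vector for variable $i$ is $e_i$. The vector for variable 1 is $v_k=f_k-R(e_i+\phi\sigma_N)$, where $f_k$ is supported on the initial cell and $\|f_k\|\le1$. The vectors $f_k$, $e_i$ and $\sigma_N$ are orthogonal. Block inversion gives $e_i^\top\Theta_k\sigma_N/(\Theta_k)_{ii}=-\hat b_k^\top\sigma$, and this quantity is $O(\omega)$. Therefore

$$\frac{v_k^\top\Theta_kv_k}{R^2(\Theta_k)_{ii}}=1+\phi^2\|\sigma_N\|^2-2\phi\,\hat b_k^\top\sigma+O(\phi^2\omega+\omega/R+R^{-2}).$$

The error term is $O(n^{-1/2}\ell^{-5})$. Take logarithms and use (D.1). The terms common to all $k$ cancel, leaving

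$$n\{\hat\delta_1(S)-\hat\delta_i(S)\}=-\frac{2\phi\,g^\top\sigma}{1+\phi^2\|\sigma_N\|^2}+O(\sqrt n\,\ell^{-5}).$$

On (E.2), the first term is at most $-c\sqrt n\,\ell^{-4}$, so the difference is negative for large $n$. Variable $i$ has the smallest statistic among the irrelevant variables in $S$. Hence the unrestricted algorithm deletes variable 1 at this step, unless it has already done so. In either case it never visits $T$, and $\hat S\ne T$. ∎

## REFERENCES

Bloemendal, A., Erdős, L., Knowles, A., Yau, H.-T., and Yin, J. (2014), "Isotropic local laws for sample covariance and generalized Wigner matrices," *Electronic Journal of Probability*, 19, no. 33.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford University Press.

Davidson, K. R. and Szarek, S. J. (2001), "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces, Vol. I*, North-Holland, 317–366.

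Fujikoshi, Y. and Sakurai, T. (2019), "Consistency of test-based method for selection of variables in high-dimensional two-group discriminant analysis," *Japanese Journal of Statistics and Data Science*, 2, 155–171.

Gaynanova, I. and Wang, T. (2019), "Sparse quadratic classification rules via linear dimension reduction," *Journal of Multivariate Analysis*, 169, 278–299.

Jiang, B. and Liu, J. S. (2014), "Variable selection for general index models via sliced inverse regression," *The Annals of Statistics*, 42, 1751–1786.

Li, Y. and Liu, J. S. (2019), "Robust variable and interaction selection for logistic regression and general index models," *Journal of the American Statistical Association*, 114, 271–286.

Maugis, C., Celeux, G., and Martin-Magniette, M.-L. (2011), "Variable selection in model-based discriminant analysis," *Journal of Multivariate Analysis*, 102, 1374–1387.

Oda, R., Suzuki, Y., Yanagihara, H., and Fujikoshi, Y. (2020), "A consistent variable selection method in high-dimensional canonical discriminant analysis," *Journal of Multivariate Analysis*, 175, 104561.

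Raftery, A. E. and Dean, N. (2006), "Variable selection for model-based clustering," *Journal of the American Statistical Association*, 101, 168–178.

Rudelson, M. and Vershynin, R. (2013), "Hanson–Wright inequality and sub-Gaussian concentration," *Electronic Communications in Probability*, 18, no. 82.

Schwarz, G. (1978), "Estimating the dimension of a model," *The Annals of Statistics*, 6, 461–464.

Wang, Y. and Wang, T. (2026), "Multi-group quadratic discriminant analysis via projection," arXiv:2601.05415.

Zhang, Q. and Wang, H. (2011), "On BIC's selection consistency for discriminant analysis," *Statistica Sinica*, 21, 731–740.
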